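# Two Levels or Infinitely Many: Sharp Trade-Offs for K-Level SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLOPE penalizes regression coefficients according to their rank, and its $K$-level version uses at most $K$ distinct penalty values. Bu, Klusowski, Rush and Wu described the trade-off between the true positive proportion (TPP) and the false discovery proportion (FDP) of 2-level SLOPE by a numerical program, for i.i.d. signals and fixed penalties. We obtain the sharp trade-off for every $K\ge2$ and prove that it holds for arbitrary signals, for exact supports, and simultaneously over all penalties, including those chosen from the data. We then prove a dichotomy. At each TPP, either two levels are exactly optimal among all SLOPE penalties and the trade-off has a closed form, or no finite number of levels is optimal and the excess FDP of $K$ levels is of exact order $K^{-2}$. The first alternative always holds on an explicit initial range of TPP, and on the whole curve if the sample size is large enough. The second holds near full power if the sample size is below an explicit threshold.

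## 1. Introduction

Consider the linear model
$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w,$$
with design $\mathbf X\in\mathbb R^{n\times p}$, sparse signal $\boldsymbol\beta$ and noise $\mathbf w$. The SLOPE estimator [1] is
$$\widehat{\boldsymbol\beta}\in\arg\min_{\mathbf b}\ \tfrac12\|\mathbf y-\mathbf X\mathbf b\|^2+J_{\boldsymbol\lambda}(\mathbf b),\qquad J_{\boldsymbol\lambda}(\mathbf b)=\sum_{i=1}^p\lambda_i|b|_{(i)},\tag{1}$$
where $\lambda_1\ge\dots\ge\lambda_p\ge0$, $\lambda_1>0$, and $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. A constant $\boldsymbol\lambda$ gives the LASSO. The TPP is the fraction of the support of $\boldsymbol\beta$ that is selected. The FDP is the fraction of selected variables outside that support, with $0/0=0$.

For Gaussian designs and linear sparsity, a large TPP forces a large FDP. Su, Bogdan and Candès [12] found the exact trade-off for the LASSO. Bu, Klusowski, Rush and Su [2] gave upper and lower bounds for general SLOPE. Hu and Lu [8] derived the limiting distribution of SLOPE and optimized the penalty for a known prior.

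### 1.1. Number of penalty levels

Penalties with few distinct values are easier to tune, which motivated the $K$-level penalties of Zhang and Bu [14]. The work closest to ours is by Bu, Klusowski, Rush and Wu [3]. Their main result, Theorem 5.3, expresses the tight 2-level trade-off as an optimization over five parameters. It treats an i.i.d. signal and a penalty distribution fixed in advance, and its finite-dimensional form counts only coefficients above a small cutoff. Their plots show that two levels come close to the lower bound of [2].

We ask how much further levels can gain, and whether choosing the penalty from the data can gain more.

### 1.2. Contributions and organization

Our contributions are the following; Table 1 compares them with earlier results.

1. For every $K\in\{2,3,\dots,\infty\}$ we give the sharp trade-off $q_K$, where $K=\infty$ means general SLOPE. The bound holds simultaneously over all penalties and assumes nothing about the magnitudes of the signal or the noise (Theorem 5.4).
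2. At each TPP value $u$, either $q_2(u)=q_\infty(u)$ and one scalar equation gives this value, or $q_K(u)-q_\infty(u)\asymp K^{-2}$ (Theorem 5.5). In particular, the smallest optimal number of levels is never a finite number larger than two.
3. We give explicit regions for both alternatives (Theorem 5.6).

| | penalties | signal | trade-off |
|---|---|---|---|
| [12] | LASSO path | i.i.d. | closed form |
| [2] | general, fixed | i.i.d. | upper and lower bounds |
| [3] | 2-level, fixed | i.i.d. | numerical program |
| here | any $K\ge2$, data-dependent | arbitrary | sharp; closed form or $K^{-2}$ gap |

*Table 1. Trade-off results in the SLOPE family.*

Section 2 introduces $K$-level SLOPE, and Section 3 reduces it to a scalar problem. Section 4 computes the optimal scalar risk. Section 5 contains the main results. The high-dimensional arguments are in the appendix.

## 2. K-level sorted $\ell_1$ penalized estimation

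A penalty vector is *$K$-level* if it has at most $K$ distinct entries. We first describe the scalar functions that such penalties generate.

Let $\mathcal H$ be the set of odd, nondecreasing, 1-Lipschitz functions $\eta$. We always write $\psi(x)=x-\eta(x)$, which also lies in $\mathcal H$. For $\alpha\ge0$ let $\mathcal H(\alpha)=\{\eta\in\mathcal H:\eta(\alpha)=0\}$.

Given levels $\alpha=a_1\le\dots\le a_K<\infty$ and heights $0=h_0\le\dots\le h_{K-1}<h_K=\infty$, put $A(b)=a_k$ for $b\in[h_{k-1},h_k)$ and
$$\eta(x)=\operatorname{sign}(x)\,\mathrm{Leb}\{b\ge0:\ b+A(b)<|x|\}.\tag{2}$$
This is the proximal map of $\rho(x)=\int_0^{|x|}A$. On $x\ge0$ it alternates between flat pieces of height $h_k$ and ramps $x-a_k$. These functions form the class $\mathcal H_K(\alpha)\subset\mathcal H(\alpha)$, and we set $\mathcal H_\infty(\alpha)=\bigcup_K\mathcal H_K(\alpha)$.

**Lemma 2.1.** *Let $\boldsymbol\lambda$ be $K$-level and $\mathbf z\in\partial J_{\boldsymbol\lambda}(\mathbf x)$. There are $\alpha\ge0$ and $\eta\in\mathcal H_K(\alpha)$ such that $x_j=\eta(x_j+z_j)$ for all $j$, and $x_j\ne0$ if and only if $|x_j+z_j|>\alpha$. If $m<p$ is the last index with $\lambda_m>\lambda_{m+1}$, then $\eta$ has slope one on $(\alpha,\alpha+|x|_{(m)})$.*

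## 3. Proportional regime

We work under two assumptions.

- **(A1)** $\mathbf X$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $n/p\to\delta\in(0,\infty)$.
- **(A2)** $\boldsymbol\beta$ and $\mathbf w$ are deterministic, and $\|\boldsymbol\beta\|_0/p\to\epsilon\in(0,1)$.

Random signals and noise independent of $\mathbf X$ are covered by conditioning. Let $Z$ be standard normal with density $\phi$, and put
$$Q(a)=\mathbb P(Z>a),\quad \ell(a)=\mathbb E(Z-a)_+,\quad r(a)=\mathbb E(Z-a)_+^2,\quad P_\alpha(t)=\mathbb P(|t+Z|>\alpha).$$
Then $\ell=\phi-aQ$, $r=Q-a\ell$ and $r'=-2\ell$.

A *prior* is a variable $\pi$, independent of $Z$, that equals $\pi^*$ with probability $\epsilon$ and $0$ otherwise. Here $\pi^*\ge0$ is finitely supported, and an atom of $\pi^*$ at $0$ represents very weak signals. Define
$$F(\pi,\eta)=\mathbb E(\eta(\pi+Z)-\pi)^2,\qquad D(\pi,\eta)=\mathbb E\eta'(\pi+Z),\qquad T(\pi,\alpha)=\mathbb EP_\alpha(\pi^*).$$
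Stein's identity gives
$$D=\mathbb E[Z\eta(\pi+Z)],\qquad F=\mathbb E[(1+\psi^2-2\psi')(\pi+Z)],\qquad \mathbb E\psi(\pi+Z)^2\le1+F.\tag{3}$$

### 3.1. State evolution over all penalties

The next two propositions show that the constraints $F\le\delta$ and $D\le\delta$ describe what SLOPE can do.

**Proposition 3.1.** *There is a sequence $\gamma_p\to0$ such that the following holds with probability tending to one. For every $K$, every $K$-level $\boldsymbol\lambda$ and every nonzero minimizer in (1), there are $\alpha\ge0$, $\eta\in\mathcal H_K(\alpha)$ and a prior $\pi$ such that:*

- *$F(\pi,\eta)$ and $D(\pi,\eta)$ are at most $\delta+\gamma_p$;*
- *the TPP is within $\gamma_p$ of $T(\pi,\alpha)$;*
- *the fraction of null variables selected is within $\gamma_p$ of $2Q(\alpha)$.*

**Proposition 3.2.** *Let the noise be i.i.d. with second moment $\sigma^2\in(0,\infty)$. Suppose that $K\ge2$, $\alpha>0$, $\eta\in\mathcal H_K(\alpha)$ and $F(\pi,\eta),D(\pi,\eta)<\delta$. There are finitely supported $\Pi$ and $\Lambda$, with $\mathbb P(\Pi\ne0)=\epsilon$ and at most $K$ atoms in $\Lambda$, with the following property. If $\boldsymbol\beta$ and $\boldsymbol\lambda$ are sampled from $\Pi$ and $\Lambda$, the TPP and the fraction of nulls selected converge in probability, to limits as close as desired to $T(\pi,\alpha)$ and $2Q(\alpha)$.*

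### 3.2. TPP and FDP

For $u\in(0,1]$ and $2\le K\le\infty$, define
$$\alpha_K(u)=\lim_{\gamma\downarrow0}\ \sup\{\alpha:\ \exists\,\pi,\ \eta\in\mathcal H_K(\alpha)\text{ with }T\ge u-\gamma,\ F\le\delta+\gamma,\ D\le\delta+\gamma\},\tag{4}$$
$$q_K(u)=\frac{2(1-\epsilon)Q(\alpha_K(u))}{2(1-\epsilon)Q(\alpha_K(u))+\epsilon u},\qquad q_K(0)=0.\tag{5}$$
For $K=2$, this corresponds to the optimization in [3]. We keep the constraint $D\le\delta$, which expresses that the calibrated penalty is nonnegative.

The function $\alpha_K$ is upper semicontinuous by construction. It is finite, because $\alpha^2\epsilon T\le\mathbb E\psi^2\le1+F$. For $u<1$ we also have
$$2Q(\alpha_K(u))<u.\tag{6}$$
To see this, take $\pi^*=t>0$ with $\epsilon t^2<\delta$, solve $P_\alpha(t)=u$, and take $h_1=0$ with $a_2$ large.

We call $(\alpha_m,\pi_m,\eta_m)$ an *extremal sequence* if it satisfies the constraints in (4) with $\gamma\to0$, and $\alpha_m\to\alpha_K(u)$.

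## 4. Explicit risk of the optimal scalar function

Fix a prior. Let $f(x)=\mathbb E[\phi(x-\pi)+\phi(x+\pi)]$ and $S(x)=\int_x^\infty f$. On $x\ge0$ these are the density and tail of $|\pi+Z|$. The function $\mu(x)=x+f'(x)/f(x)$ is the posterior mean of a randomly signed $\pi$. It is therefore bounded, nonnegative on $x\ge0$, and its derivative is the posterior variance.

For $a\ge0$ put
$$L_a(x)=f(x)-aS(x),\qquad L_a(\infty)=0,\qquad G(a)=\max_{x\ge0}L_a(x).$$
With $k_a=\phi-aQ\le\min\{\ell(a),\phi\}$, we have
$$L_a(x)=\mathbb E[k_a(x-\pi)+k_a(x+\pi)],\qquad L_a'(x)=f(x)\,(\mu(x)-x+a).\tag{7}$$
In particular $0\le G\le2\ell$. Let $R_\alpha(t)$ be the risk of soft-thresholding $t+Z$ at $\alpha$, and define
$$F^*(\pi,\alpha)=\mathbb ER_\alpha(\pi)-2\int_\alpha^\infty G(a)\,da.\tag{8}$$

Optimizing over $\eta$ in place of the penalty follows [8, 2]. We solve the resulting problem by level sets, as in isotonic regression; a related projection of the score function appears in [6].

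**Lemma 4.1.** *For $\eta\in\mathcal H(\alpha)$ let $x_\eta(a)=\sup\{x:\psi(x)\le a\}$. Then*
$$F(\pi,\eta)=F^*(\pi,\alpha)+2\int_\alpha^\infty[G(a)-L_a(x_\eta(a))]\,da.\tag{9}$$
*Some $\eta^*\in\mathcal H(\alpha)$ attains $F^*$ and satisfies $D(\pi,\eta^*)\le F^*-\int_0^\alpha x\mu f\,dx$. Moreover, $F^*$ is nondecreasing and locally Lipschitz in $\alpha$, uniformly in $\pi$.*

*Proof.* We have $\mathbb E\psi^2=\int_0^\infty2aS(x_\eta(a))\,da$ and $\mathbb E\psi'=\int_0^\infty f(x_\eta(a))\,da$. So (3) gives $F=1-2\int_0^\infty L_a(x_\eta(a))\,da$. For $a<\alpha$ we have $x_\eta(a)=a$, and soft-thresholding has $x_\eta(a)=\infty$ for $a\ge\alpha$. This proves (9). It also gives $\partial_\alpha F^*=2[G(\alpha)-L_\alpha(\alpha)]$, and hence the last assertion.

Let $x(a)$ be the largest maximizer of $L_a$. By (7), it is finite and $x(a)-a=\mu(x(a))$. Since $S$ decreases, $x(a)$ is nondecreasing. Therefore $x(a)-a$ is nonnegative and nondecreasing. This means that $x(a)=x_{\eta^*}(a)$ for almost every $a\ge\alpha$, for some $\eta^*\in\mathcal H(\alpha)$.

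The convex function $G$ has subgradient $-S(x(a))$ at $a$. Hence $2aS(x(a))-f(x(a))=-(aG)'$ almost everywhere. For $\eta^*$ we obtain
$$F-D=\mathbb E\psi^2-\mathbb E\psi'=\int_0^\alpha(2aS-f)\,da+\alpha G(\alpha).$$
Finally use $G(\alpha)\ge L_\alpha(\alpha)$ and the identity $2aS-f+(af-a^2S)'=a\mu f$. ∎

For $\eta\in\mathcal H_K(\alpha)$, with $a_{K+1}=\infty$,
$$x_\eta(a)=a+h_k\quad\text{for }a\in[a_k,a_{k+1}).\tag{10}$$
Choosing $K$ levels thus amounts to approximating $x(a)-a$ by a step function.

**Lemma 4.2.** *There is an absolute constant $C$ such that, for all $\pi$, $\alpha$ and $K\ge2$, some $\eta\in\mathcal H_K(\alpha)$ satisfies*
$$F(\pi,\eta)\le F^*(\pi,\alpha)+CK^{-2},\qquad D(\pi,\eta)\le F^*(\pi,\alpha)-\int_0^\alpha x\mu f\,dx+CK^{-1}.$$

*Proof.* Take $a_k=\alpha+\log\frac K{K-k+1}$ and $x_k=x(a_k)$, and for $k<K$ take $h_k=x_k-a_k$. The gaps $\Delta_k=a_{k+1}-a_k$ satisfy $\Delta_k\le\min\{1,2e^{a_k}/K\}$.

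For $a\ge1$ we have $S(x(a))\le G(a-1)\le2\ell(a-1)$. For $x\ge x(a)$ we have $f(x)\le G(a)+aS(x(a))$. Both bounds decay at a Gaussian rate in $a$, uniformly in $\pi$.

On $[a_k,a_{k+1}]$ let $H(a)=L_a(a+h_k)$. Then $H(a_k)=G(a_k)$ and $H'(a_k)=-S(x_k)$. Since $\phi''+a\phi'+2\phi\ge-a^2\phi/4$,
$$H''(a)=(f''+af'+2f)(a+h_k)\ge-Ce^{-3a_k}.$$
Convexity gives $G(a)\le G(a_k)-(a-a_k)S(x_{k+1})$. The cell therefore contributes at most
$$\Delta_k^2\,[S(x_k)-S(x_{k+1})]+C\Delta_k^3e^{-3a_k}$$
to the integral in (9). Grouping the cells by the integer part of $a_k$ bounds the sum by $CK^{-2}$. The range $a\ge a_K$ contributes at most $r(\log K)\le CK^{-2}$.

Since $\eta^*$ minimizes a quadratic over a convex set, $\mathbb E(\eta-\eta^*)^2(\pi+Z)\le F(\pi,\eta)-F^*$. The bound on $D$ follows from (3), Cauchy–Schwarz and Lemma 4.1. ∎

## 5. TPP-FDP trade-off of K-level SLOPE for all priors

### 5.1. Main ingredients

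Define
$$\varrho_\alpha(t)=\frac{P_\alpha(t)-2Q(\alpha)}{1-2Q(\alpha)},\qquad\theta(\alpha,u)=\epsilon\,\frac{u-2Q(\alpha)}{1-2Q(\alpha)},$$
$$U_\theta(a)=2(1-\theta)\,r(a)+\theta\,(1+a^2-r(a)).$$
Note that $\mathbb E\varrho_\alpha(\pi)=\theta(\alpha,T(\pi,\alpha))$.

As in [12], a mixture of very weak and very strong signals has TPP $u$ when the strong ones have mass $\theta(\alpha,u)$. If the strong signals are tied, a second level can cap the estimate at their common value. This saves $r(a)$ per strong signal and leads to the risk $U_\theta(a)$.

We need three lemmas, proved in Section 5.4. The concavity in the first is from [12].

**Lemma 5.1.** *For $\alpha,t>0$ we have $R_\alpha'(t)=2t(1-P_\alpha(t))\ge2P_\alpha'(t)$. As a function of $\varrho_\alpha$, the risk $R_\alpha$ is concave, with end values $2r(\alpha)$ and $1+\alpha^2$.*

The second lemma trades power for slack in both constraints without adding a level.

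**Lemma 5.2.** *Let $\alpha>0$, $\eta\in\mathcal H_K(\alpha)$, $F(\pi,\eta)\le\delta+1$ and $2Q(\alpha)<u'\le T(\pi,\alpha)$. Put $\Delta=\epsilon(T-u')$. There are $\tilde\pi$ and $\tilde\eta\in\mathcal H_K(\alpha)$ with*
$$\tilde T=u',\qquad\tilde F\le F-2\Delta,\qquad\tilde D\le D,\qquad\tilde D\le\max\{D-e^{-1-2/\delta}\Delta,\ \delta/2\}.$$

By (6) and Lemma 5.2, extremal sequences for $u<1$ can be chosen with $T\to u$. We always choose them so.

The third lemma certifies that capping is optimal over all priors and all penalties.

**Lemma 5.3.** *If $\alpha\ge2$ and $\theta:=\mathbb E\varrho_\alpha(\pi)\ge2Q(\alpha)$, then $F^*(\pi,\alpha)\ge U_\theta(\alpha)$.*

### 5.2. Main result on the K-level trade-off curve

**Theorem 5.4.** *Assume (A1)–(A2), fix $2\le K\le\infty$, and let $\mathcal R_K=\{(u,q)\in[0,1]^2:q\ge q_K(u)\}$. Then*
$$\sup\ \operatorname{dist}\big((\mathrm{TPP},\mathrm{FDP}),\mathcal R_K\big)\to0\quad\text{in probability},$$
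*where the supremum is over all $K$-level penalty vectors and all minimizers in (1).*

*The curve is tight for i.i.d. noise of any level $\sigma>0$. For each $u\in(0,1)$, there are i.i.d. signals and fixed $K$-level penalty distributions whose limiting $(\mathrm{TPP},\mathrm{FDP})$ is arbitrarily close to $(u,q_K(u))$.*

*Proof.* On the events of Proposition 3.1, take any sequence of minimizers and a subsequence along which $(\mathrm{TPP},\mathrm{FDP})\to(u,q)$. If $u=0$, the limit is in $\mathcal R_K$. If $u>0$, then (4) shows that the associated thresholds satisfy $\limsup\alpha\le\alpha_K(u)$. Hence $q\ge q_K(u)$. Compactness gives the first claim.

For tightness, apply Lemma 5.2 to a late term of an extremal sequence, with $u'$ fixed slightly below $u$. This gives $F,D<\delta$, so Proposition 3.2 applies. ∎

**Remark.** The case $K=\infty$ also covers, simultaneously, every norm penalty invariant under signed permutations. Let $\mathbf s$ be a subgradient of such a norm at $\widehat{\boldsymbol\beta}\ne0$. No signed permutation of $\widehat{\boldsymbol\beta}$ increases its inner product with $\mathbf s$. Hence $\mathbf s\in\partial J_{\boldsymbol\lambda}(\widehat{\boldsymbol\beta})$ for $\lambda_i=|s|_{(i)}$.

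### 5.3. Comparing K levels to general SLOPE

**Theorem 5.5.** *For each $u\in(0,1)$, exactly one of the following holds.*

**(I)** *$q_2(u)=q_3(u)=\dots=q_\infty(u)$, and the common threshold in (5) is the largest root $\alpha$ of*
$$2r(\alpha)+\epsilon\,\frac{u-2Q(\alpha)}{1-2Q(\alpha)}\,\big(1+\alpha^2-3r(\alpha)\big)=\delta.\tag{11}$$

**(II)** *There are $0<c<C<\infty$, depending on $(u,\delta,\epsilon)$, such that*
$$cK^{-2}\le q_K(u)-q_\infty(u)\le CK^{-2}\qquad\text{for all integers }K\ge2.$$

*Proof.* Write $\alpha=\alpha_\infty(u)$, $\theta=\theta(\alpha,u)\in(0,\epsilon)$ and $U=U_\theta$. The left side of (11) is $U_{\theta(\alpha,u)}(\alpha)$. We use the following maximality property:
$$T(\pi,\alpha)\ge u\quad\Longrightarrow\quad F^*(\pi,\alpha)\ge\delta.\tag{12}$$
If it failed, we could move the atoms of $\pi^*$ slightly to the right and then increase $\alpha$ slightly, keeping $T\ge u$ and $F^*<\delta$. Lemma 4.2 would then contradict (4).

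*Step 1: $U(a)>\delta$ for every $a>\alpha$.* Let $\pi_t$ put mass $\theta/\varrho_\alpha(t)$ at $t$ and the rest at $0$. For large $t$ this is a prior with $T(\pi_t,\alpha)=u$.

For $a\ge\alpha$, let $\eta_{a,t}$ be soft-thresholding at $a$, clipped to $[-t,t]$. Its risk at $0$ is at most $2r(a)$, and its risk at $t$ is at most $R_a(t)-r(a)$. Lemma 5.1 gives $R_a(t)\le1+a^2-2(1-P_a(t))$. Thus
$$F(\pi_t,\eta_{a,t})\le U(a)+O(1-P_\alpha(t))-2\theta(1-P_a(t)).\tag{13}$$
If $a>\alpha$, the last term dominates the middle one as $t\to\infty$. So (12) gives $U(a)>\delta$, and by continuity $U(\alpha)\ge\delta$.

Also, (11) has no root $\alpha'>\alpha$. Otherwise (13), with $a$ and $\alpha$ both replaced by $\alpha'$, and Lemma 4.2 would give $\alpha_\infty(u)\ge\alpha'$.

*Step 2: if $U(\alpha)=\delta$, then (I) holds.* Step 1 gives $U'(\alpha)\ge0$. The function $\eta_{\alpha,t}$ is the limit of members of $\mathcal H_2(\alpha)$ with $h_1=t$ and $a_2\to\infty$. As $t\to\infty$, (13) gives $\limsup F\le\delta$, while
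$$D(\pi_t,\eta_{\alpha,t})\to2(1-\theta)Q(\alpha)+\theta(1-Q(\alpha))=U(\alpha)-\tfrac\alpha2U'(\alpha)\le\delta.$$
Hence $\alpha_2(u)=\alpha$.

From now on assume $U(\alpha)>\delta$. By (5), it suffices to show that $\alpha-\alpha_K(u)\asymp K^{-2}$.

*Step 3: nearly optimal priors have signals of moderate size.* Suppose that $\alpha_m\to\alpha$, $T(\pi_m,\alpha_m)\to u$ and $\limsup F^*(\pi_m,\alpha_m)\le\delta$. Pass to a subsequence along which the laws of $\pi_m$ converge to $\bar\pi$ on the compact space $[0,\infty]$. Put
$$\bar\theta=\bar\pi(\{\infty\}),\qquad\bar G(a)=\sup_{0\le x<\infty}\lim_mL_{a,m}(x).$$
We claim that
$$\bar G(a_0)>\bar\theta\ell(a_0)\ \text{ for some }a_0>\alpha,\qquad\text{and}\qquad\bar\pi((0,\infty))>0.\tag{14}$$

By (7), for $x\ge B$,
$$L_{a,m}(x)\le\mathbb P(\pi_m\ge B/2)\,\ell(a)+2\phi(B/2).\tag{15}$$
On $[0,B]$ the functions $L_{a,m}$ converge uniformly. Hence $\limsup G_m\le\max\{\bar G,\bar\theta\ell\}$.

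Since $\int\varrho_\alpha\,d\bar\pi=\theta$, we have $\bar\theta\le\theta$, and Lemma 5.1 gives $\int R_\alpha\,d\bar\pi\ge U(\alpha)+\theta r(\alpha)$. Fatou's lemma in (8) now yields
$$\delta\ge U(\alpha)-2\int_\alpha^\infty(\bar G-\bar\theta\ell)_+\,da.\tag{16}$$
This proves the first part of (14).

Suppose $\bar\pi$ is supported on $\{0,\infty\}$. Then $\bar\theta=\theta$ and $\bar G(a)=2(1-\theta)\ell(a)-a\theta$, so $2(\bar G-\theta\ell)=-U'$. The function $U$ is convex and tends to infinity, because $1+a^2-r(a)=\mathbb E(a-Z)_+^2$. So (16) reads $\delta\ge\min_{a\ge\alpha}U(a)$. This contradicts Step 1 and $U(\alpha)>\delta$.

*Step 4: upper bound.* Apply Step 3 to an extremal sequence for $\alpha_\infty(u)$. By (14), there is $c>0$ such that, for each $s\in(0,\alpha/2]$ and all large $m$,
$$T(\pi_m,\alpha-s)\ge u+cs,\qquad\int_0^{\alpha-s}x\mu_mf_m\,dx\ge c.$$
Also $F^*(\pi_m,\alpha-s)\le\delta+o(1)$. Apply Lemma 4.2 at the threshold $\alpha-s$, and then Lemma 5.2 with $u'=u$. For large $K$ this gives a $K$-level pair with
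$$T=u,\qquad F\le\delta+CK^{-2}-2\epsilon cs+o(1),\qquad D\le\delta-c+CK^{-1}+o(1).$$
Taking $s=C/(2\epsilon cK^2)$ shows that $\alpha_K(u)\ge\alpha-s$ for large $K$. The remaining $K$ are absorbed in the constant.

*Step 5: lower bound.* Suppose that $K_m^2(\alpha-\alpha_{K_m}(u))\to0$, where the sequence $K_m$ may be bounded. By (4) and Lemma 5.2, there are $\pi_m$ and $\eta_m\in\mathcal H_{K_m}(\alpha_m)$ for which $|\alpha_m-\alpha|$, $|T-u|$ and $(F-\delta)_+$ are all $o(K_m^{-2})$. Step 3 applies to them.

By (14) and (15), there are a compact interval $I\subset(\alpha,\infty)$ around $a_0$ and constants $B,c>0$ such that, for large $m$,
$$G_m(a)-L_{a,m}(x)\ge c\qquad(a\in I,\ B\le x\le\infty).\tag{17}$$
On $[0,B]$, the functions $f_m$ and $\mu_m'$ converge uniformly. Their limits are positive because $\bar\pi((0,\infty))>0$. So we may assume $f_m,\mu_m'\ge c$ there.

On all of $\mathbb R$, the function $G_m(a)-L_{a,m}$ is nonnegative, since $L_a(-x)\le L_a(x)$ for $x\ge0$. Its second derivative is bounded uniformly in $m$ and $a\in I$. A nonnegative function with second derivative at most $M$ is at least its squared derivative divided by $2M$. By (7),
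$$G_m(a)-L_{a,m}(a+h)\ge c'\,(\mu_m(a+h)-h)^2\qquad(a\in I,\ h\ge0,\ a+h\le B).\tag{18}$$

By (10), $I$ splits into at most $2K_m$ intervals, on each of which $h=x_{\eta_m}(a)-a$ is constant and one of (17), (18) applies. Since $\mu_m'\ge c$, an interval of length $l$ contributes at least a constant times $l^3$ to (9). Jensen's inequality and the Lipschitz property in Lemma 4.1 give
$$F^*(\pi_m,\alpha)\le\delta-c''K_m^{-2}.$$

Finally, fix a compact subinterval of $(0,\infty)$ whose interior has positive $\bar\pi$-mass. Moving the atoms of $\pi_m$ in it to the right by $o(K_m^{-2})$ restores $T(\pi_m,\alpha)\ge u$. This changes $F^*$ by $o(K_m^{-2})$, because the risk at $t$ is locally Lipschitz in $t$, uniformly over $\mathcal H$. We have contradicted (12). ∎

Both alternatives occur.

**Theorem 5.6.** **(a)** *Let $a\ge2$ satisfy $2r(a)+2(1+a^2)Q(a)\le\delta$. Such an $a$ always exists, and $a=2$ works if $\delta\ge0.24$. Then (I) holds for every $u\in(0,1)$ with*
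$$u\le2Q(a)+\frac{(1-2Q(a))(\delta-2r(a))}{\epsilon\,(1+a^2-3r(a))}.\tag{19}$$
*In particular, (I) holds for all $u\in(0,1)$ if $\delta\ge\epsilon\,(1.3+\max\{4,2\log(1/\epsilon)\})$.*

**(b)** *If $\delta<\min_{a\ge0}U_\epsilon(a)$, then (II) holds for all $u$ sufficiently close to $1$.*

*Proof.* (a) Condition (19) says that $U_{\theta(a,u)}(a)\le\delta$. The function $\theta(\cdot,u)$ increases to $\epsilon u$. Let $a'\ge a$ be the smallest number with $\theta(a',u)\ge2Q(a')$. If $a'>a$, equality holds there, and both $r$ and $(1+a^2)Q$ decrease on $[2,\infty)$. So in either case $U_{\theta(a',u)}(a')\le\delta$.

The construction in Step 1 and Lemma 4.2 give $\alpha:=\alpha_\infty(u)\ge a'$. If $\alpha=a'$, then $U_{\theta(\alpha,u)}(\alpha)\le\delta$. If $\alpha>a'$, then $\theta(\alpha,u)>2Q(\alpha)$, and Lemma 5.3 applied along an extremal sequence gives the same inequality. Steps 1 and 2 now yield (I).

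For the last claim, take $a^2=\max\{4,2\log(1/\epsilon)\}$. Then $2Q(a)\le\epsilon$, and $2r(a)\le0.26\epsilon$ by (20) below. So $a$ is admissible and $U_\epsilon(a)\le\delta$.

(b) Otherwise there are $u_m\to1$ with $U_{\theta_m}(\alpha_m)=\delta$, where $\alpha_m=\alpha_\infty(u_m)$ is bounded and $\theta_m=\theta(\alpha_m,u_m)$. Let $(a,\theta)$ be a limit point of $(\alpha_m,\theta_m)$. If $a>0$, then $\theta=\epsilon$ and $U_\epsilon(a)=\delta$. If $a=0$, then $\delta=1-\theta/2\ge U_\epsilon(0)$. Both contradict the hypothesis. ∎

**Remark.** In the running example of [3], $(\delta,\epsilon)=(0.3,0.2)$, two levels are exactly optimal for $u\le0.32$, and no finite number of levels is optimal near $u=1$. Section 5.4 of [3] argues that two levels are suboptimal on some range of TPP. Theorem 5.6 shows that such a range exists for some $(\delta,\epsilon)$ and not for others. The threshold in (b) is the one for box-constrained recovery of $\{0,\pm1\}$ signals [9].

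**Remark.** The LASSO threshold of [12] solves (11) with $2r(\alpha)$ in place of $3r(\alpha)$. Under (I), two levels therefore strictly beat the LASSO, even at arbitrarily low TPP. The gain is tiny there, because $r(\alpha)$ is a Gaussian tail. This explains the apparent coincidence of the curves reported in [2].

### 5.4. Remaining lemma proofs

*Proof of Lemma 5.1.* Direct calculation gives the end values, the formula for $R_\alpha'$, and $P_\alpha'(t)=2\phi(\alpha)e^{-t^2/2}\sinh(\alpha t)$. Consequently
$$\frac{R_\alpha'(t)}{2P_\alpha'(t)}=\frac{\int_0^\alpha(\phi(x)/\phi(\alpha))\cosh(tx)\,dx}{\int_0^\alpha\cosh(tx)\,dx}.$$
This ratio is at least one. It decreases in $t$, because $\phi$ decreases and the weights have monotone likelihood ratio. ∎

*Proof of Lemma 5.2.* For $s\ge0$, replace $\pi$ by $(\pi-s)_+$ and each height $h_k$ by $(h_k-s)_+$, keeping the levels. The function stays in $\mathcal H_K(\alpha)$. The power $T$ decreases continuously to $2Q(\alpha)$, and we stop when it equals $u'$.

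An atom at zero contributes nonincreasing amounts to $F$ and $D$, because $|\eta|$ decreases pointwise. By (2), an atom that started at $t>s$ contributes
$$R_s=(t-s)^2+2\int_s^\infty\big[(b-t)Q(b+A(b)-t)+(b+t-2s)Q(b+A(b)+t-2s)\big]db,$$
$$D_s=\int_s^\infty\big[\phi(b+A(b)-t)+\phi(b+A(b)+t-2s)\big]db.$$
These are locally Lipschitz in $s$, and the shifts form a semigroup. It is thus enough to bound the right derivatives at $s=0$.

Put $a=A(0)\ge\alpha$ and $\xi(b)=b+A(b)+t$. The functions $(b+t)Q(\xi)$ and $\phi(\xi)$ jump only downward, so
$$\int_0^\infty[Q(\xi)-(b+t)\phi(\xi)]\,db\ge-tQ(a+t),\qquad\int_0^\infty\xi\phi(\xi)\,db\le\phi(a+t).$$
Differentiating and using these bounds gives
$$\partial_sR_s\le-2t(1-P_a(t))\le-2P_\alpha'(t),\qquad\partial_sD_s\le-P_a'(t)\le-e^{-a^2/2}P_\alpha'(t).$$
By (3), $a^2D\le\mathbb E\psi^2\le2+\delta$. So $a^2/2\le1+2/\delta$ as long as $D\ge\delta/2$. Averaging over the atoms and integrating in $s$ proves the lemma. ∎

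*Proof of Lemma 5.3.* Write $Q,\ell,r,\phi$ for their values at $\alpha$, and $\varrho=\varrho_\alpha$. The law of $Z-\alpha$ given $Z>\alpha$ decreases in likelihood ratio as $\alpha$ grows. So $r/Q$ and $r/\ell$ decrease. From $Q(2)=0.022750\ldots$ and $\phi(2)=0.053990\ldots$, together with Mills' inequality,
$$r\le0.26\,Q\le0.006,\qquad r\le0.68\,\ell,\qquad\ell\le Q/2\le\phi/4.\tag{20}$$

*Reduction to one level set.* Put
$$\omega_a(s)=\frac{k_a(a+s)}{\ell(a)}=\frac{\int_s^\infty ye^{-ay-y^2/2}\,dy}{\int_0^\infty ye^{-ay-y^2/2}\,dy}.$$
This is nonincreasing in $a$. For $s\ge0$ that follows from monotone likelihood ratio. For $s<0$ it follows because $1-\omega_a(s)$ is a ratio with increasing numerator and decreasing denominator.

By (7), $G(a)/\ell(a)=\max_{h\ge0}\mathbb E[\omega_a(h-\pi)+\omega_a(h+\pi)]$. With $\omega=\omega_\alpha$, it follows that
$$2\int_\alpha^\infty G\le r\max_{h\ge0}\mathbb E[\omega(h-\pi)+\omega(h+\pi)].$$
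Let $N(t)=R_\alpha(t)-U_{\varrho(t)}(\alpha)$. Since $\mathbb E\varrho(\pi)\ge2Q$, it suffices by (8) to prove, for all $h,t\ge0$,
$$r\,\big[\omega(h-t)+\omega(h+t)-2\omega(h)+\omega(h)\varrho(t)/Q\big]\le N(t).\tag{21}$$
The function $\omega$ is unimodal with maximum $\omega(0)=1$, and it is positive on $[0,\infty)$.

*Bounds on $N$.* By Lemma 5.1, $N$ is concave in $\varrho$ with end values $0$ and $r$. In particular $N\ge0$. With $Y=t+Z$, (3) gives $N(t)=r+\mathbb E[Y^2-c;\,|Y|\le\alpha]$ for a constant $c$. From $N(0)=0$ and $r\le2\alpha\phi$ we get $c\le1$. Hence
$$N(t)\ge r+\nu(t),\qquad\nu(t):=\mathbb E[Y^2-1;\,|Y|\le\alpha],\qquad\nu(\alpha)\ge\tfrac{\alpha^2}2-\tfrac{2\alpha}{\sqrt{2\pi}}-r\ge0.39.$$

*The case $t\le\alpha$.* Since $\varrho(\alpha)\le1/2$, concavity gives $N(t)\ge0.78\,\varrho(t)$. For $t\le1$ we have $\sinh(2t)\ge2te^{t^2/2}$, so $P_\alpha'(t)\ge4\phi t$. Thus $\varrho(t)\ge2\phi\min\{t,1\}^2$.

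Next,
$$\omega''(s)=(s(\alpha+s)-1)\,e^{-\alpha s-s^2/2}\,\phi/\ell.$$
This is negative on $[-1,0]$. On $[0,\infty)$ it is at most $0.45\phi/\ell$, because $(2y-1)e^{-y}\le0.45$. The second difference in (21) is also at most $1$, so it is at most $0.45(\phi/\ell)\min\{t,1\}^2$. By (20), the left side of (21) is at most $(0.16+0.26)\varrho(t)\le N(t)$.

*The case $t=\alpha+s$ with $s>0$.* The bracket in (21) is at most $\omega(h-t)+\omega(h)/Q$. If $h\le s$, this is nonpositive, because
$$\omega(h-t)\le\omega(-\alpha)\le(0.4-\alpha/2)/\ell\le-1/Q.$$
If $h>s$, it is enough to show that $r\omega(s)/Q\le\nu(t)$. Substituting $y\mapsto y+s$ in the numerator of $\omega$ gives
$$r\omega(s)/Q\le e^{-\alpha s-s^2/2}\,(r/Q+sr/\ell)\le e^{-\alpha s-s^2/2}\,(0.26+0.68s).$$
The likelihood ratio of $|t+Z|$ to $|\alpha+Z|$ is increasing, and $x^2-1$ changes sign at $1$. Therefore
$$\nu(t)\ge e^{-\alpha s-s^2/2}\,\frac{\cosh(\alpha+s)}{\cosh\alpha}\,\nu(\alpha)\ge0.39\,e^{-\alpha s-s^2/2}\,(1+0.96s+s^2/2).$$
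The difference of the two polynomial factors is $0.13-0.3056s+0.195s^2$. Its discriminant is negative, which proves (21). ∎

## 6. Discussion

Choosing the penalty from the data does not improve the best trade-off of $K$-level SLOPE. Adding levels beyond two either gains nothing or approaches the optimum at rate $K^{-2}$.

Three questions remain open. We have not shown that a single critical TPP separates (I) from (II). We have not shown that $K^2(q_K-q_\infty)$ converges. Finally, our lower bound includes noiseless data, but our tightness construction needs $\sigma>0$.

## References

1. M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès (2015). SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.
2. Z. Bu, J. Klusowski, C. Rush and W. Su (2023). Characterizing the SLOPE trade-off: a variational perspective and the Donoho–Tanner limit. *Ann. Statist.* 51.
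3. Z. Bu, J. Klusowski, C. Rush and R. Wu (2025). Sharp trade-offs in high-dimensional inference via 2-level SLOPE. arXiv:2507.09110.
4. M. Celentano (2019). Approximate separability of symmetrically penalized least squares in high dimensions. arXiv:1906.10319.
5. L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation.* Springer.
6. O. Feng, Y.-C. Kao, M. Xu and R. Samworth (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
7. Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
8. H. Hu and Y. Lu (2022). SLOPE for sparse linear regression: asymptotics and optimal regularization. *IEEE Trans. Inform. Theory* 68. arXiv:1903.11582.
9. S. Keiper, G. Kutyniok, D. G. Lee and G. Pfander (2016). Compressed sensing for finite-valued signals. arXiv:1609.09450.
10. L. Miolane and A. Montanari (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49.
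11. M. Stojnic (2013). A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
12. W. Su, M. Bogdan and E. Candès (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* 45.
13. C. Thrampoulidis, S. Oymak and B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
14. Y. Zhang and Z. Bu (2021). Efficient designs of SLOPE penalty sequences in finite dimension. *AISTATS*.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

Replacing a symmetric penalty by a separable one is an idea of [8, 4]. Here it can be done exactly. Put $c_m=\lambda_m-\lambda_{m+1}$, with $\lambda_{p+1}=0$. Put $t_m=|x|_{(m)}$ for $m<p$, and $t_p=0$.

The sum of the $m$ largest $|b_j|$ is at most $mt_m+\sum_j(|b_j|-t_m)_+$, with equality at $\mathbf b=\mathbf x$. With $\rho(b)=\sum_mc_m(|b|-t_m)_+$, it follows that $J_{\boldsymbol\lambda}(\mathbf b)\le\text{const}+\sum_j\rho(b_j)$, again with equality at $\mathbf x$. Hence $z_j\in\partial\rho(x_j)$.

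The right derivative $A$ of $\rho$ on $[0,\infty)$ takes its values among the $\lambda_m$. It jumps only at points $t_m$ with $c_m>0$. Taking $\alpha=A(0)$ and $\eta$ as in (2) proves the lemma. ∎

### A.2. Proof of Proposition 3.1

We use Gordon's inequality [7], in the form of [13]. Let $\mathbf g\in\mathbb R^p$ and $\mathbf h\in\mathbb R^n$ be independent standard Gaussian vectors. For any family of vectors $\mathbf e_i$ and continuous functions $\chi_i$ on a compact set $\mathcal S\subset\mathbb R^n$,
$$\mathbb P\Big(\exists i:\max_{\mathbf v\in\mathcal S}\{\langle\mathbf v,\mathbf X\mathbf e_i\rangle+\chi_i(\mathbf v)\}<0\Big)\le2\,\mathbb P\Big(\exists i:\max_{\mathbf v\in\mathcal S}\Big\{\frac{\|\mathbf e_i\|\langle\mathbf h,\mathbf v\rangle+\|\mathbf v\|\langle\mathbf g,\mathbf e_i\rangle}{\sqrt n}+\chi_i(\mathbf v)\Big\}<0\Big).$$
Arbitrary families reduce to finite ones, because a union of open sets of matrices has a countable subcover. The roles of $\mathbf e$ and $\mathbf v$ may be exchanged.

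Applying the inequality to both the primal and the dual problem follows [11, 13], and uniformity in the LASSO parameter was obtained in [10]. We put the whole penalty in the index $i$ and normalize by the realized error. This avoids solving any fixed-point equation.

*Step 1: normalization.* Let $\widehat{\boldsymbol\beta}\ne0$ be a minimizer with residual $\mathbf r$. Then $\langle\mathbf X^\top\mathbf r,\widehat{\boldsymbol\beta}\rangle=J_{\boldsymbol\lambda}(\widehat{\boldsymbol\beta})>0$, so $\mathbf r\neq0$. Hence $\tau^2:=(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2+\|\mathbf w\|^2)/n$ is positive. Put
$$\mathbf b=\boldsymbol\beta/\tau,\quad\bar{\mathbf w}=\mathbf w/\tau,\quad\mathbf e=(\widehat{\boldsymbol\beta}-\boldsymbol\beta)/\tau,\quad\mathbf v=\sqrt n\,\mathbf r/\|\mathbf r\|,\quad\mathbf z=\mathbf X^\top\mathbf v.$$
Apply Lemma 2.1 to the penalty $\sqrt n\,\boldsymbol\lambda/\|\mathbf r\|$. It gives $\alpha$, $\eta$ and $\rho$ with $\mathbf b+\mathbf e=\eta(\boldsymbol\zeta)$ and $\mathbf z=\psi(\boldsymbol\zeta)$, where $\boldsymbol\zeta=\mathbf b+\mathbf e+\mathbf z$. The selected set is $\{j:|\zeta_j|>\alpha\}$.

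With probability tending to one, $\|\mathbf X\|$ is bounded by a constant. Then $\|\mathbf z\|$ and $\|\psi(\mathbf b)\|$ are at most $C_0\sqrt p$. Call a pair $(\tau,\eta)$, with $\eta$ of the form (2), *admissible* if $\|\bar{\mathbf w}\|^2\le n$ and $\|\psi(\mathbf b)\|\le C_0\sqrt p$. All error terms below are uniform over admissible pairs.

*Step 2: a uniform law of large numbers.* Define
$$\Gamma(\mathbf e)=\sum_j\rho(b_j+e_j),\qquad M(\mathbf g)=\min_{\mathbf e}\{\tfrac12\|\mathbf e-\mathbf g\|^2+\Gamma(\mathbf e)\}.$$
The minimizer is $\mathbf e^g=\eta(\mathbf b+\mathbf g)-\mathbf b$. Put $\mathbf z^g=\mathbf g-\mathbf e^g=\psi(\mathbf b+\mathbf g)=\nabla M(\mathbf g)$.

We claim there is a deterministic set $\mathcal G$ with $\mathbb P(\mathbf g\in\mathcal G)\to1$ on which
$$\|\mathbf g\|^2,\quad M(\mathbf g),\quad\|\mathbf e^g\|^2,\quad\langle\mathbf g,\mathbf e^g\rangle,\quad\#\{j\in\mathcal C:|b_j+g_j|>x\}$$
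are all within $o(p)$ of their means. Here $x\ge0$ is arbitrary, and $\mathcal C$ is the support of $\boldsymbol\beta$ or its complement.

Intersections of at most six half-planes form a VC class. By symmetrization and Sauer's lemma [5], the counts of the independent points $(\beta_j,g_j)$ in such sets have expected uniform deviation $O(\sqrt{p\log p})$. This handles the counts for all $\tau$ at once.

The other quantities reduce to $\|\mathbf g\|^2$ and sums with terms
$$g_j\psi(b_j+sg_j)\quad(0\le s\le1)\qquad\text{or}\qquad\psi(b_j+g_j)^2-\psi(b_j)^2.$$
Each term is at most $2|\psi(b_j)g_j|+g_j^2$ in absolute value. Fix $B\ge1$. The sum of $g_j^2$ over the indices with $|\psi(b_j)|>B$ or $|g_j|>B$ is at most
$$C_0^2p/B+\sum_jg_j^2\,\mathbf 1\{g_j^2>B\}.$$
By Cauchy–Schwarz, the expected supremum of the contribution of these indices, divided by $p$, tends to zero as $B\to\infty$.

The remaining points lie in a rectangle on which every factor is bounded by $2B$. Each factor is an integral of signed indicators of half-planes. The VC bound therefore gives a deviation of $O(B^2\sqrt{p\log p})$. Letting $p\to\infty$ and then $B\to\infty$ proves the claim.

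*Step 3: two comparisons.* Let $\Gamma^*$ be the convex conjugate of $\Gamma$. Strong convexity and Moreau's identity give, for all $\mathbf e$ and $\mathbf z$,
$$\tfrac12\|\mathbf e-\mathbf g\|^2+\Gamma(\mathbf e)\ge M(\mathbf g)+\tfrac12\|\mathbf e-\mathbf e^g\|^2,\tag{22}$$
$$\tfrac12\|\mathbf z-\mathbf g\|^2+\Gamma^*(\mathbf z)\ge\tfrac12\|\mathbf g\|^2-M(\mathbf g)+\tfrac12\|\mathbf z-\mathbf z^g\|^2.\tag{23}$$
Define the deterministic quantities
$$V=\tfrac12(n+\|\bar{\mathbf w}\|^2-p)+\mathbb EM,\qquad d(\mathbf e)=\inf_{\mathbf g\in\mathcal G}\|\mathbf e-\mathbf e^g\|,\qquad d_*(\mathbf z)=\inf_{\mathbf g\in\mathcal G}\|\mathbf z-\mathbf z^g\|.$$
Every $\bar{\mathbf w}$ is a multiple of one fixed vector. So, with probability tending to one and uniformly over $\|\mathbf e\|=O(\sqrt p)$,
$$\big\|\sqrt n\,\bar{\mathbf w}\pm\|\mathbf e\|\mathbf h\big\|=\sqrt{n(\|\bar{\mathbf w}\|^2+\|\mathbf e\|^2)}+o(p).\tag{24}$$

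First index by admissible pairs and by $\mathbf e$ with $\|\mathbf e\|^2+\|\bar{\mathbf w}\|^2=n$. Consider $\max_{\|\mathbf v\|^2=n}\langle\mathbf v,\bar{\mathbf w}-\mathbf X\mathbf e\rangle+\Gamma(\mathbf e)$. By (24), its comparison process equals $n-\langle\mathbf g,\mathbf e\rangle+\Gamma(\mathbf e)+o(p)$. By (22), on $\mathcal G$ this is at least $V+d(\mathbf e)^2/2-o(p)$. Gordon's inequality shows that, with probability tending to one and for all indices,
$$\sqrt n\,\|\bar{\mathbf w}-\mathbf X\mathbf e\|+\Gamma(\mathbf e)\ge V+\tfrac12d(\mathbf e)^2-o(p).\tag{25}$$

Next index by admissible pairs, by $\|\mathbf v\|^2=n$, and by $\|\mathbf z\|\le C_0\sqrt p$ with $\Gamma^*(\mathbf z)<\infty$. Consider
$$\max_{\|\mathbf e\|\le(C_0+2)\sqrt p}\langle\mathbf X^\top\mathbf v-\mathbf z,\mathbf e\rangle-\langle\mathbf v,\bar{\mathbf w}\rangle+\Gamma^*(\mathbf z).$$
In the comparison process choose $\mathbf e=\mathbf g-\mathbf z$. By (24) and the arithmetic–geometric mean inequality, the value is at least
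$$\tfrac12\|\mathbf g-\mathbf z\|^2+\Gamma^*(\mathbf z)-\tfrac12(n+\|\bar{\mathbf w}\|^2)-o(p).$$
By (23), on $\mathcal G$ this is at least $-V+d_*(\mathbf z)^2/2-o(p)$. Applying Gordon's inequality and then setting $\mathbf z=\mathbf X^\top\mathbf v$ gives
$$\langle\mathbf v,\bar{\mathbf w}\rangle-\Gamma^*(\mathbf z)\le V-\tfrac12d_*(\mathbf z)^2+o(p).\tag{26}$$

*Step 4: conclusion.* For the vectors of Step 1 we have $\mathbf z\in\partial\Gamma(\mathbf e)$, so the left sides of (25) and (26) are equal. Their common value is therefore $V+o(p)$, and there are $\mathbf g,\mathbf g'\in\mathcal G$ with
$$\|\mathbf e-\mathbf e^g\|+\|\mathbf z-\mathbf z^{g'}\|=o(\sqrt p).\tag{27}$$

Let $\pi^*$ have the empirical law of the nonzero $|b_j|$. We have $\mathbb E\|\mathbf e^g\|^2=\|\mathbf e\|^2+o(p)\le n+o(p)$. Since $\|\boldsymbol\beta\|_0/p\to\epsilon$, this gives $F\le\delta+o(1)$.

Convexity and $\|\mathbf z^g\|=O(\sqrt p)$ give $\Gamma(\mathbf e)\ge\Gamma(\mathbf e^g)-o(p)$. Hence
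$$0\le\sqrt n\,\|\bar{\mathbf w}-\mathbf X\mathbf e\|\le V-\Gamma(\mathbf e^g)+o(p)=n-\langle\mathbf g,\mathbf e^g\rangle+o(p).$$
By (3), $D\le\delta+o(1)$.

Finally fix $\xi>0$. On any interval $[x,x+\xi]$ with $x\ge0$, one of $\eta$ and $\psi$ increases by at least $\xi/2$. By (27), only $o(p)$ indices have $|\zeta_j|$ and the corresponding one of $|b_j+g_j|$, $|b_j+g_j'|$ on opposite sides of this interval. Since $P_x(t)$ is 1-Lipschitz in $x$, letting $\xi\downarrow0$ gives, uniformly in $x\ge0$,
$$\#\{j\in\mathcal C:|\zeta_j|>x\}=\sum_{j\in\mathcal C}P_x(b_j)+o(p).\tag{28}$$
Taking $x=\alpha$ completes the proof. ∎

### A.3. Proof of Proposition 3.2

We use the following result [8, Proposition 1 and Theorem 1]. For a variable $Y$ and a penalty distribution $\Theta$, let $\eta_{Y,\Theta}$ minimize over $g\in\mathcal H$ the quantity
$$\tfrac12\mathbb E(Y-g(Y))^2+\int_0^1F_\Theta^{-1}(s)\,F_{|g(Y)|}^{-1}(s)\,ds,$$
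where $F^{-1}$ denotes a quantile function. With $Y=\Pi+\tau Z$, the equations
$$\tau^2=\sigma^2+\delta^{-1}\mathbb E(\eta_{Y,\kappa\Lambda}(Y)-\Pi)^2,\qquad1=\kappa\,\big(1-\delta^{-1}\mathbb E\eta_{Y,\kappa\Lambda}'(Y)\big)$$
have a unique solution $(\tau,\kappa)$. The empirical law of $(\widehat\beta_j,\beta_j)$ converges in probability to the law of $(\eta_{Y,\kappa\Lambda}(Y),\Pi)$, together with second moments.

*Construction.* We may take $K$ finite. After an arbitrarily small perturbation, $\pi^*>0$ and the levels and heights are strictly increasing. Put $W=|\pi+Z|$.

We choose the splitting points as in [3, Lemma 4.2]. Let $a(\cdot)$ be the step function that jumps from $a_k$ to $a_{k+1}$ at a point $c_k$ inside the flat piece $(a_k+h_k,\,a_{k+1}+h_k)$. By the intermediate value theorem, $c_k$ can be chosen so that $\psi(W)-a(W)$ has mean zero on that piece.

For $\Theta=a(W)$ and $Y=\pi+Z$, the objective above is $\frac12\mathbb E(W-a(W)-g(W))^2$ plus a constant. The residual $\psi-a$ is nonpositive where $\eta=0$ and vanishes on the ramps. On each other flat piece it is first positive and then negative, with mean zero. Hence $\mathbb E[(\psi-a)(g-\eta)(W)]\le0$ for all $g\in\mathcal H$, and so $\eta_{\pi+Z,\Theta}=\eta$.

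The two equations are now solved by
$$\tau^2=\frac{\sigma^2}{1-F/\delta},\qquad\kappa=\frac1{1-D/\delta},\qquad\Pi=\tau\pi,\qquad\Lambda=\tau\Theta/\kappa.$$

*Exact supports.* It remains to exclude a positive fraction of tiny nonzero coefficients. The normalization in Step 1 of Appendix A.2 converges to this $\tau$. The last drop of $\boldsymbol\lambda$ occurs at an index $m$ with
$$m/p\to\mathbb P(W>c_1)<\mathbb P(\eta(W)\ge h_1).$$
So the normalized estimate $\mathbf x=\mathbf b+\mathbf e$ has $|x|_{(m)}\ge h_1/2$ with probability tending to one. By Lemma 2.1 and (28), for $\xi<h_1/2$ at most $\xi p+o(p)$ coordinates satisfy $0<|x_j|\le\xi$. Letting $\xi\downarrow0$ shows that the TPP tends to $T(\pi,\alpha)$ and the fraction of nulls selected tends to $2Q(\alpha)$. ∎
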